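# A Semiring Universal for Rational Recurrences under Polynomial Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng et al. (2018) call a recurrence *rational* if weighted finite-state automata compute it over some semiring whose operations take constant time and space. Later work has studied particular semirings. We determine the power of the whole definition, reading constant time as a fixed number of exact arithmetic operations and comparisons on rational numbers. We construct one such semiring in which every depth-$D$ integer formula with sums, products and arbitrarily nested comparisons is evaluated by a product of at most $2\cdot4^D$ elements. Up to projections of polynomial length, which may reread the input, rational recurrences therefore recognize exactly the languages that have such formulas of logarithmic depth. A single one-state automaton on 27 letters is complete for this class.

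We then show that the real and max-plus semirings cannot replace the new one at constant depth. Consider polynomial-width stacks with piecewise rational maps, real automata, and max-plus automata with a bounded number of states. To multiply $n$ elements of our semiring exactly, given as tuples of unbounded integers, such stacks need $\Theta(\log n/\log\log n)$ layers.

## 1 Introduction

Many recurrent networks update their hidden states in the way that a weighted finite-state automaton (WFSA) updates its scores. Peng et al. (2018) named these updates **rational recurrences**. They are attractive because a WFSA multiplies matrices, and an associative product can be evaluated by a parallel scan (Blelloch, 1990).

The definition leaves the semiring open. Peng et al. experimented with the real and max-plus semirings and proposed the choice of semiring as a design tool. To stop that choice from trivializing the definition, they required both operations to take constant time and space. They hypothesized that Elman networks and their gated variants are then excluded.

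This raises two questions. How much computation does the constant-time requirement allow? And can another semiring do something that stacks of real and max-plus automata cannot?

Evaluating a scan by a balanced tree gives an upper bound: a formula of logarithmic depth built from arithmetic and comparisons. Without comparisons the converse is known, since products of $3\times3$ matrices evaluate all arithmetic formulas (Ben-Or and Cleve, 1992). Comparisons appear to be an obstacle. Composing maps that branch on their state usually creates more and more cases, while a semiring element must keep a fixed size.

We overcome this obstacle with a semiring $\mathbb U$ of stack programs (§3). Throughout, one exact arithmetic operation or comparison has unit cost, and rounding is not available. Our results are as follows.

- **Universality (§4).** Products in $\mathbb U$ evaluate all formulas with comparisons (Theorem 11). Up to nonuniform projections of polynomial length, three classes of languages coincide: that of one fixed automaton over $\mathbb U$, that of all fixed stacks over all constant-time semirings, and that of all logarithmic-depth formulas (Theorem 12).
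- **Separation (§5).** Consider polynomial-width stacks of real automata and bounded-state max-plus automata, joined by piecewise rational maps. They need $\Omega(\log n/\log\log n)$ layers to multiply $n$ integer-coded elements of $\mathbb U$ exactly. That many layers suffice for every constant-time semiring (Theorem 16).

The first result concerns finite alphabets. The second is unconditional, but it uses unbounded integer inputs and does not separate Boolean complexity classes.

## 2 Background: Semirings and Formulas

This section fixes the cost model and the notion of reduction. We consider WFSAs without $\varepsilon$-transitions. A WFSA $\mathscr A$ over a semiring $\langle\mathbb K,\oplus,\otimes,\bar0,\bar1\rangle$ has an initial row vector $\lambda$, transition matrices $A(x)$, and a final column vector $\rho$. Its score is

$$\mathscr A[\![x_1\dots x_n]\!]=\lambda\otimes A(x_1)\otimes\dots\otimes A(x_n)\otimes\rho .$$

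The *Forward vector* at time $t$ is $\lambda\otimes A(x_1)\otimes\dots\otimes A(x_t)$. As in Peng et al., $\otimes$ need not commute.

**Definition 1 (constant-time semiring).** A *routine* is a fixed loop-free program on rational numbers. It may use rational constants, the operations $+,-,\times,\div$, and branches on comparisons. A semiring is *constant-time* if there are an injective *code* $\mathbb K\to\mathbb Q^d$ and routines that compute the codes of $a\oplus b$ and $a\otimes b$ from those of $a$ and $b$.

Examples include all finite semirings, the counting semiring, and the real and max-plus semirings with rational weights. The set of codes may be any subset of $\mathbb Q^d$.

**Definition 2 (rational stack).** A *rational stack* over a finite alphabet has a fixed number of layers. Each layer is a fixed finite collection of WFSAs over constant-time semirings. The transition weights of a layer at position $t$ are computed by a routine from $x_t$ and the scores of the lower layers at position $t$. A last routine accepts or rejects from the final scores.

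A one-layer rational stack is a rational recurrence followed by a classifier.

**Definition 3 (formula).** Let $H(z)=1$ for $z>0$ and $H(z)=0$ otherwise. A *formula* is a tree with binary gates $+,\times$ and unary gates $-,H$. Its leaves are integer variables or the constants $0,1$. A language $X\subseteq\Sigma^*$ is *shallow* if, for each $n$, some formula of depth $O(\log n)$ in the indicator variables $[x_t=a]$ is positive exactly on $X\cap\Sigma^n$.

These are the logarithmic-depth arithmetic-Boolean computations of von zur Gathen (1986), taken over the integers.

**Definition 4 (projection).** A language $X\subseteq\Sigma^*$ is a *projection* of a language $Y$ if, for each $n$, there is a map from $x\in\Sigma^n$ to words $y$ of a fixed length $n^{O(1)}$ with two properties. Each letter of $y$ depends on at most one fixed position of $x$, and $x\in X$ if and only if $y\in Y$.

We impose no uniformity in Definitions 3 and 4.

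## 3 A Semiring of Stack Programs

We explain the idea with an example (§3.1). We then define a monoid of programs (§3.2) and show that its elements can be multiplied in constant time (§3.3).

### 3.1 A Motivating Example

For distinct $i,j\in\{1,2,3\}$, let $e_{ij}(z)$ be the $3\times3$ identity matrix with $z$ added in position $(i,j)$. Write $u(z)=e_{12}(z)$. If $\{i,j,k\}=\{1,2,3\}$, then

$$
\begin{aligned}
e_{ij}(a)\,e_{ij}(b)&=e_{ij}(a+b),\\
e_{ik}(a)\,e_{kj}(b)\,e_{ik}(-a)\,e_{kj}(-b)&=e_{ij}(ab).
\end{aligned}\tag{1}
$$

Ben-Or and Cleve (1992) use these identities to turn arithmetic formulas into matrix products. We need a corresponding rule for $H$.

**Example 5.** Suppose we can multiply the top entry of a stack of matrices by $u(z)$ or by $u(-z)$. The following steps multiply it by $e_{ij}(H(z))$.

1. Push the identity matrix as a scratch entry.
2. Multiply the scratch entry by $u(z)$.
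3. If $z>0$, multiply the entry below it by $e_{ij}(1)$.
4. Multiply the scratch entry by $u(-z)$.
5. Check that the scratch entry is clean, and pop it.

This is the compute-and-uncompute pattern of Bennett (1973). Its value here is that the comparison can be decided from either side. A segment of the program that contains steps 1–3 determines $z$ by running forward. A segment that contains steps 3–5 determines $z$ by running backward. Only a segment that contains step 3 and neither end leaves the comparison undecided. If each scratch entry can be tested only once, a segment has at most one undecided comparison, however deeply the pattern is nested.

### 3.2 Stack Programs

A *frame* is a matrix in $\mathrm{GL}_3(\mathbb Z)$. A *stack of frames* is an infinite sequence of frames, written with the top first. The *instructions* are the following partial maps on such sequences, where $A\in\mathrm{SL}_3(\mathbb Z)$ and $z\in\mathbb Z$:

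$$
\begin{aligned}
\mathsf{open}&:\ s\mapsto(I,s),\\
\mathsf{close}&:\ (-I,s)\mapsto s,\\
\mathsf{mul}_A&:\ (g,s)\mapsto(Ag,s),\\
\mathsf{test}_A&:\ (u(z),g,s)\mapsto(-u(z),A^{H(z)}g,s)\qquad(A\ne I).
\end{aligned}
$$

An instruction is undefined on sequences that do not match its left side. A test changes the determinant of the top frame from $1$ to $-1$, which records that the frame has been tested.

We compose maps from left to right, so $f;f'$ means "first $f$, then $f'$." We write $\bot$ for the map that is defined nowhere.

**Definition 6 (normal form).** A *core* is either a *plain core* $\mathsf{mul}_B$ or a *test core*

$$\langle C,A,B\rangle=\mathsf{mul}_C;\mathsf{test}_A;\mathsf{mul}_B .$$

For a core $\kappa$ and finite words of frames $\alpha,\beta$, the *normal form* $[\alpha,\kappa,\beta]$ denotes the partial map $\alpha s\mapsto\beta\,\kappa(s)$. Let $\mathbb M$ consist of these maps and $\bot$.

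Every instruction belongs to $\mathbb M$. For example, $\mathsf{close}=[(-I),\mathsf{mul}_I,\varepsilon]$.

**Proposition 7.** *$\mathbb M$ is a monoid under composition, and each element other than $\bot$ has exactly one normal form.*

*Proof.* The identity is $\mathsf{mul}_I$. Composing a core with a plain core, on either side, gives a core. We now compute $[\alpha,\kappa,\beta];[\alpha',\kappa',\beta']$. If neither of $\beta,\alpha'$ is a prefix of the other, the result is $\bot$. Three cases remain.

*Case 1: $\beta=\alpha'$.* If at least one core is plain, the result is $[\alpha,(\kappa;\kappa'),\beta']$. If both are test cores, the result is $\bot$: the first leaves a top frame of determinant $-1$, and the second requires determinant $1$.

*Case 2: $\beta=\alpha'\gamma$ with $\gamma=\gamma_1\gamma_2\dots$ nonempty.* Here $\kappa'$ is applied to $\gamma\,\kappa(s)$. We modify $\gamma$ and $\kappa$ as follows.

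- If $\kappa'=\mathsf{mul}_B$, replace $\gamma_1$ by $B\gamma_1$.
- If $\kappa'=\langle C,A,B\rangle$, the result is $\bot$ unless $C\gamma_1=u(z)$ for some $z$. In that case replace $\gamma_1$ by $-BC\gamma_1$. If $z>0$, also replace $\gamma_2$ by $A\gamma_2$ when $|\gamma|\ge2$, or $\kappa$ by $\kappa;\mathsf{mul}_A$ when $|\gamma|=1$.

After these changes the result is $[\alpha,\kappa,\beta'\gamma]$.

*Case 3: $\alpha'=\beta\gamma$ with $\gamma$ nonempty.* Here $\kappa(s)$ must begin with $\gamma$, and we solve for the beginning of $s$.

- If $\kappa=\mathsf{mul}_B$, replace $\gamma_1$ by $B^{-1}\gamma_1$.
- If $\kappa=\langle C,A,B\rangle$, the result is $\bot$ unless $-B^{-1}\gamma_1=u(z)$ for some $z$. In that case replace $\gamma_1$ by $-C^{-1}B^{-1}\gamma_1$. If $z>0$, also replace $\gamma_2$ by $A^{-1}\gamma_2$ when $|\gamma|\ge2$, or $\kappa'$ by $\mathsf{mul}_A;\kappa'$ when $|\gamma|=1$.

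After these changes the result is $[\alpha\gamma,\kappa',\beta']$. This proves closure.

For uniqueness, note that the top frame takes more than one value on the domain of any core, and also on its range. So $\alpha$ is the longest common prefix of the domain of $[\alpha,\kappa,\beta]$, and $\beta$ is that of its range. This determines $\kappa$ as a map.

A plain core is total and determines its matrix, whereas a test core is not total. Suppose $\langle C,A,B\rangle=\langle C',A',B'\rangle$. Equality of domains gives $C'=u(w)C$ for an integer $w$. On top frame $C^{-1}u(z)$, one map changes the second frame exactly when $z>0$, and the other exactly when $z+w>0$. Hence $w=0$, and then $A=A'$ and $B=B'$. ∎

### 3.3 Multiplying in Constant Time

The words $\alpha$ and $\beta$ have unbounded length, and their frames have unbounded entries. However, the rule in Proposition 7 never has to extract a frame from a word. It needs only the following operations.

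**Proposition 8.** *Finite words of frames have an injective code by a fixed number of integers, for which routines can:*

1. *read the length of a word and concatenate two words;*
2. *decide whether $\alpha$ is a prefix of $\beta$ and, if $\beta=\alpha\gamma$, compute the code of $\gamma$;*
3. *multiply the first or the second frame on the left by a given frame;*
4. *decide whether the first frame equals $u(z)$ for some $z$ and, if so, whether $z>0$.*

*Proof.* We use a ping-pong construction (cf. Tits, 1972) on the 21-dimensional space of symmetric $6\times6$ matrices. Let $\mathcal C$ be the set of nonzero positive semidefinite matrices in this space. Define linear maps

$$
T_g(S)=\begin{pmatrix}g&0\\0&I\end{pmatrix}S\begin{pmatrix}g&0\\0&I\end{pmatrix}^{\!\top},
\qquad
\Pi(S)=S+100\operatorname{tr}(S)\begin{pmatrix}I&I\\I&I\end{pmatrix}.
$$

Both send $\mathcal C$ into itself, and $T_gT_h=T_{gh}$. Both are invertible; for $\Pi$, use $\operatorname{tr}\Pi(S)=601\operatorname{tr}S$. For a word $\alpha=g_1\dots g_m$, put

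$$R(\alpha)=T_{g_1}\Pi\,T_{g_2}\Pi\cdots T_{g_m}\Pi .$$

This is an invertible $21\times21$ integer matrix, and $R(\alpha\beta)=R(\alpha)R(\beta)$.

*The first frame is visible up to a small relative error.* For a symmetric matrix $S$, let $S^{\mathrm{ur}}$ be its upper right $3\times3$ block, and put $\Phi(S)=S^{\mathrm{ur}}/S_{66}$. Let $S\in\mathcal C$ have trace $\tau>0$. Then

$$
\Phi(T_g\Pi S)=gF,\qquad F=\frac{100\tau I+S^{\mathrm{ur}}}{100\tau+S_{66}}.\tag{2}
$$

We use Euclidean norms and the associated operator norm. Since $\|S^{\mathrm{ur}}\|\le\tau$ and $0\le S_{66}\le\tau$,

$$\|F-I\|\le\tfrac1{50},\qquad\|F^{-1}-I\|\le\tfrac1{49}.\tag{3}$$

Suppose $T_g\Pi S=T_{g'}\Pi S'$ with $S,S'\in\mathcal C$. By (2), $gF=g'F'$. By (3), the integer matrix $g'^{-1}g=F'F^{-1}$ is within $2/49$ of $I$. Therefore $g=g'$, and $S=S'$ by invertibility.

*Prefixes.* For $|\alpha|\le|\beta|$, we claim that

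$$\alpha\text{ is a prefix of }\beta\iff R(\alpha)^{-1}R(\beta)\,I_6\in\mathcal C.\tag{4}$$

If $\beta=\alpha\gamma$, the matrix on the right is $R(\gamma)I_6\in\mathcal C$. Conversely, suppose $R(\alpha)S=R(\beta)I_6$ with $S\in\mathcal C$. If $\alpha$ is nonempty, the previous paragraph shows that the first frames agree and can be cancelled. Repeating this $|\alpha|$ times proves (4).

A routine checks membership in $\mathcal C$ using principal minors. When the check succeeds, $R(\gamma)=R(\alpha)^{-1}R(\beta)$. It also follows from (4) that $|\alpha|$ and $R(\alpha)$ determine $\alpha$.

*Testing the first frame.* Let $\alpha$ begin with $g$, and compute $V=\Phi(R(\alpha)I_6)=gF$. Let $\mathbf b_1,\mathbf b_2,\mathbf b_3$ be the standard basis. Then

$$
\begin{aligned}
\mathbf b_i^\top g=\mathbf b_i^\top&\iff\|\mathbf b_i^\top V-\mathbf b_i^\top\|^2\le\tfrac1{100},\\
g\,\mathbf b_j=\mathbf b_j&\iff\|V^{-1}\mathbf b_j-\mathbf b_j\|^2\le\tfrac1{100}.
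\end{aligned}
$$

The forward implications follow from (3). For the converses, the vectors $\mathbf b_i^\top g=\mathbf b_i^\top VF^{-1}$ and $g^{-1}\mathbf b_j=FV^{-1}\mathbf b_j$ are integral. By (3), they lie at distance less than $1$ from $\mathbf b_i^\top$ and $\mathbf b_j$ respectively, so they equal them.

The frame $g$ has the form $u(z)$ exactly when its rows $2,3$ and columns $1,3$ are those of $I$. We can therefore test this. In that case the $(1,2)$ entry of $V$ is $F_{12}+zF_{22}$. It is at least $48/50$ if $z\ge1$ and at most $1/50$ if $z\le0$. One more comparison decides whether $z>0$.

*Changing a frame.* Multiplying the first frame by $A$ replaces $R(\alpha)$ by $T_AR(\alpha)$. To reach the second frame too, split $\alpha$ into the subwords $\alpha^{\mathrm o}$ and $\alpha^{\mathrm e}$ at odd and even positions. Our code is

$$\bigl(|\alpha|,\ |\alpha|\bmod2,\ R(\alpha^{\mathrm o}),\ R(\alpha^{\mathrm e})\bigr).$$

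The first two frames of $\alpha$ are the first frames of the two subwords, which gives operations 3 and 4. A word $\alpha$ is a prefix of $\beta$ exactly when $|\alpha|\le|\beta|$ and both subwords pass (4). Concatenation and prefix removal act on the two subwords separately. The subwords of the right-hand part exchange roles when $|\alpha|$ is odd, which the stored parity bit tells us. Lengths are added or subtracted, and parity bits are combined by exclusive or. This gives operations 1 and 2. ∎

**Definition 9.** Let $\mathbb U=\mathbb M\cup\{\bar0,\top\}$, where $\bar0$ and $\top$ are new elements, and let $\bar1=\mathsf{mul}_I$. On $\mathbb M$, the product $\otimes$ is composition. A product with a factor $\bar0$ is $\bar0$, and any other product with a factor $\top$ is $\top$. The element $\bar0$ is the identity for $\oplus$, and $a\oplus b=\top$ whenever $a,b\ne\bar0$.

**Proposition 10.** *$\mathbb U$ is a constant-time semiring with integer codes.*

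*Proof.* Take the semiring of finite formal sums of elements of $\mathbb M$, with multiplicities, and identify all sums that have at least two terms. Numbers of terms add under addition and multiply under multiplication, so this identification is a congruence. The quotient is $\mathbb U$.

Code an element by a tag for its type, the codes of $\alpha$ and $\beta$, and the matrices of its core. Unused coordinates are zero. This code is well defined and injective by Propositions 7 and 8. The multiplication rule in Proposition 7 uses a bounded number of the operations in Proposition 8, together with arithmetic on $3\times3$ matrices. Addition only inspects tags. ∎

## 4 Universality

This section compiles formulas into products (§4.1) and derives the characterization of rational recurrences (§4.2).

### 4.1 From Formulas to Products

**Theorem 11.** *Let $\varphi(z_1,\dots,z_N)$ be a formula of depth $D$, let $i\ne j$, and let $\sigma\in\{1,-1\}$. There is a sequence of at most $2\cdot4^D$ instructions whose product in $\mathbb U$ equals $\mathsf{mul}_{e_{ij}(\sigma\varphi(z))}$ for every $z\in\mathbb Z^N$. Each instruction is $\mathsf{open}$, $\mathsf{close}$, some $\mathsf{test}_{e_{pq}(\pm1)}$, or some $\mathsf{mul}_{e_{pq}(\pm y)}$ with $y$ a leaf of $\varphi$.*

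*Proof.* We construct the sequence $\operatorname{prog}(\varphi,i,j,\sigma)$ by induction on $\varphi$.

A leaf needs one instruction. For a negation, reverse $\sigma$. For a sum, concatenate the two sequences. For a product $\psi\chi$, apply the second identity in (1) with $a=\sigma\psi$ and $b=\chi$. This concatenates four sequences, starting with the one for the rightmost matrix.

For $\varphi=H(\psi)$, use

$$\mathsf{open};\ \operatorname{prog}(\psi,1,2,1);\ \mathsf{test}_{e_{ij}(\sigma)};\ \operatorname{prog}(\psi,1,2,-1);\ \mathsf{close}.$$

Write $y=\psi(z)$ and $g'=e_{ij}(\sigma H(y))\,g$. The five parts act by

$$(g,s)\mapsto(I,g,s)\mapsto(u(y),g,s)\mapsto(-u(y),g',s)\mapsto(-I,g',s)\mapsto(g',s),$$

as required.

If the sequences for the children have length at most $\ell=2\cdot4^{D-1}$, the new length is at most $\max(4\ell,2\ell+3)=4\ell$. ∎

The value $\varphi(z)$ is thus one coordinate of the code of the product. The sequence does not depend on any bound on the size of the inputs.

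### 4.2 The Power of Rational Recurrences

Let $\Delta$ consist of the 27 instructions $\mathsf{open}$, $\mathsf{close}$, $\mathsf{mul}_I$, $\mathsf{mul}_{e_{ij}(\pm1)}$ and $\mathsf{test}_{e_{ij}(\pm1)}$. Let $\mathscr U$ be the one-state WFSA over $\mathbb U$ in which each letter of $\Delta$ is its own weight, with initial and final weight $\bar1$. Put

$$X_{\mathscr U}=\{w\in\Delta^*:\mathscr U[\![w]\!]=\bar1\}.$$

**Theorem 12.** *For a language $X$ over a finite alphabet, the following are equivalent.*

*(a) $X$ is a projection of $X_{\mathscr U}$.*

*(b) $X$ is a projection of the language of a rational stack over arbitrary constant-time semirings.*

*(c) $X$ is shallow.*

*Proof.* (a)⇒(b). A routine can compare a code with the code of $\bar1$. By Proposition 10, $X_{\mathscr U}$ is the language of a one-layer rational stack.

(b)⇒(c). Represent each rational number by an integer numerator and denominator, without reducing the fraction. Arithmetic then has constant depth, and the sign of $p/q$ is that of $pq$. To simulate a branch, evaluate both sides and select each integer by $ca+(1-c)b$, where $c$ is the bit of the comparison. Every routine therefore becomes a collection of constant-depth formulas.

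On words of length $m$, a balanced tree of matrix products computes each prefix score of a layer in depth $O(\log m)$ from the weights of that layer. The number of layers is fixed, so the whole stack has depth $O(\log m)$. Unfolding shared subexpressions preserves depth. Finally, a projection has $m=n^{O(1)}$, and each indicator of an output letter is a constant or a sum of at most $|\Sigma|$ input indicators.

(c)⇒(a). Let $\varphi_n$ be the formula for length $n$. Apply Theorem 11 to $1-H(\varphi_n)$ with $(i,j,\sigma)=(1,2,1)$. The sequence has polynomial length. Since every leaf has value $0$ or $1$, each instruction lies in $\Delta$ and depends on at most one input position. The product is $\bar1$ exactly when $\varphi_n>0$. ∎

Table 1 compares this result with its predecessors.

| Semiring | Logarithmic-depth formulas captured | Source |
|---|---|---|
| Finite | Boolean | Barrington (1989) |
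| Real, with rational weights and a threshold readout | Arithmetic, with one final comparison | Ben-Or and Cleve (1992); Caussinus et al. (1998) |
| All constant-time semirings, or $\mathbb U$ alone | Arithmetic, with comparisons anywhere | Theorem 12 |

*Table 1: The power of rational recurrences up to projections of polynomial length.*

Some recent models combine tokens along a balanced tree without requiring associativity (Yau et al., 2025; Wang et al., 2026). When the combining operation is a routine, this adds no power up to projections.

**Corollary 13.** *Suppose a classifier embeds letters in $\mathbb Q^d$, combines them along a tree of depth $O(\log n)$ using a fixed routine, and decides using another. Then its language is a projection of $X_{\mathscr U}$.*

*Proof.* Routines have constant-depth formulas, so the language is shallow. ∎

We can also identify the exact strength of the hypothesis of Peng et al. once projections are allowed.

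**Corollary 14.** *The following are equivalent.*

*(i) Every language accepted by a ReLU Elman network with rational weights and a linear threshold readout is a projection of the language of a rational stack.*

*(ii) Every language in $\mathsf P$ is shallow.*

*Both are false unless $\mathsf P$ is contained in nonuniform $\mathsf{NC}^2$.*

*Proof.* The states of such a network have $O(n)$ bits, so its language is in $\mathsf P$. Thus (ii) implies (i) by Theorem 12.

For the converse we use a theorem of Siegelmann and Sontag (1995). For every binary language in $\mathsf P$, some recurrent network with rational weights and activation $\min(1,\max(0,\cdot))$ reads the input and signals the answer within polynomially many further steps. Additional units can hold that answer, and the activation is a difference of two ReLUs. Binary encoding and padding are projections, and projections compose. So (i) and Theorem 12 imply (ii).

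Finally, a formula of depth $O(\log n)$ on bits has values of polynomial bit length. Each gate therefore has Boolean circuits of polynomial size and depth $O(\log n)$. Shallow languages thus lie in nonuniform $\mathsf{NC}^2$. ∎

**Discussion.** The automaton $\mathscr U$ does not rely on unusually large numbers. Give a normal form one unit of cost for each frame. Add one unit for each factor $e_{ij}(\pm1)$ needed to write its frames and core matrices, up to sign. Each letter of $\Delta$ has cost at most one. The rule in Proposition 7 moves or discards matrices and never copies them, so cost is subadditive. The code of a word of length $n$ therefore has $O(n)$-bit entries, just as the scores of a real WFSA with rational weights do.

## 5 Relationship to the Real and Max-Plus Semirings

We now ask whether the two semirings used by Peng et al. can replace $\mathbb U$ when their layers may be very wide. We state the result (§5.1), prove a lower bound for rounds of sign queries (§5.2), and transfer it to stacks (§5.3).

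### 5.1 Wide Stacks

**Definition 15 (classical stack).** Fix $k$. A *classical stack* of depth $L$ and width $W$ reads $n$ numerical vectors and keeps at most $W$ numbers at each position. Each layer has two parts.

1. At each position, it inspects the signs of at most $W$ real polynomials of degree at most $W$ in the numbers there. Depending on these signs, it outputs at most $W$ values. Each is $-\infty$ or a quotient of polynomials of degree at most $W$, with nonzero denominator on that input.
2. It keeps some outputs and uses others as transition weights of WFSAs with constant initial weights. It appends their Forward vectors. Each WFSA is either real, with any number of states that fits the width, or max-plus, with at most $k$ states.

The maps may depend on $n$, on the position, and on which arguments are $-\infty$. The answer is a function of the signs of the numbers at the last position.

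This model includes ReLU and threshold layers, multiplicative gates, and linear recurrences with dense transitions. It does not include exact sigmoid or softmax functions.

The *product problem* for a constant-time semiring is to decide, from the codes of $a_1,\dots,a_n$, whether $a_1\otimes\dots\otimes a_n=\bar1$. A one-state automaton over that semiring solves it with one scan.

**Theorem 16.** *Fix $k$. A classical stack that solves the product problem for $\mathbb U$ on all inputs of length $n$ has depth*

$$L=\Omega_k\!\left(\frac{\log n}{\log\log(nW)}\right).$$

*For every constant-time semiring, classical stacks of polynomial width and depth $O(\log n/\log\log n)$ solve the product problem.*

At polynomial width, the depth needed for $\mathbb U$ is therefore $\Theta(\log n/\log\log n)$. At constant depth, the width must be $\exp(n^{\Omega(1)})$.

### 5.2 Rounds of Sign Queries

A *sign-query algorithm with budget $\delta$* works in rounds. In each round it chooses, from the previous answers, finitely many real polynomials whose degrees sum to at most $\delta$. It then learns their signs at the input. After the last round it outputs a bit.

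Fix $m\ge1$, and let

$$f(z_0,\dots,z_m)=z_0+\sum_{i=1}^m\max(z_i,0).$$

Let $F_0(z)=z$. Obtain $F_h$ from $F_{h-1}$ by replacing each variable with a copy of $f$ on a fresh block of $m+1$ variables.

**Proposition 17.** *If $\delta^2<2^m$, no sign-query algorithm with $h$ rounds and budget $\delta$ decides whether $F_h>0$ on all integer inputs.*

*Proof.* We first pass to rational inputs. Given a rational point $z$, let $\lambda$ tend to infinity through multiples of its denominators. The eventual sign of $p(\lambda z)$ is determined by the signs at $z$ of the homogeneous components of $p$. We can therefore simulate the eventual run on $\lambda z$ by querying these components, with budget $\delta^2$. Since $F_h(\lambda z)=\lambda F_h(z)$, the simulation gives the correct answer for $z$.

It now suffices to prove the following claim: no $h$-round algorithm with budget less than $2^m$ is correct on all rational points of an open cube centered at $0$. For $h=0$ this is clear, because $F_0$ takes both signs.

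Suppose such an algorithm exists for some $h\ge1$, on a cube of radius $\eta$. Write its input as blocks $z^1,\dots,z^N$, so that

$$F_h(z)=F_{h-1}\bigl(f(z^1),\dots,f(z^N)\bigr).$$

Let $Z$ be the set of rational zeros of $f$ in $(-\eta,\eta)^{m+1}$. For each $J\subseteq\{1,\dots,m\}$, the set $Z$ contains all rational points of a nonempty relatively open part of the hyperplane

$$z_0+\sum_{i\in J}z_i=0 .$$

A polynomial that vanishes on $Z$ is divisible by all $2^m$ of these linear forms. So no nonzero polynomial of degree less than $2^m$ vanishes on $Z$.

The same holds for $Z^N$, by induction on $N$. View the polynomial as a polynomial in the last block. Choose the earlier blocks so that one of its coefficients is nonzero, and then choose the last block.

Let $p$ be the product of the nonzero polynomials queried in the first round. Its degree is less than $2^m$, so $p(z^*)\ne0$ for some $z^*\in Z^N$. For $y\in\mathbb Q^N$, let $z(y)$ be obtained from $z^*$ by adding $y_j$ to coordinate $0$ of block $j$. Then

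$$F_h(z(y))=F_{h-1}(y).$$

For all sufficiently small $y$, the point $z(y)$ lies in the cube and receives the same first-round answers as $z^*$. Substitute $z(y)$ into the remaining queries, which does not increase degrees. This gives an $(h-1)$-round algorithm for $F_{h-1}$ near $0$, contradicting the induction hypothesis. ∎

### 5.3 From Stacks to Queries

A real WFSA makes no comparisons. A max-plus WFSA appears to make $n$ successive rounds of them, but a bounded number of rounds is enough. We prove the following in Appendix A.

**Proposition 18.** *Let $A_1,\dots,A_n$ be $k\times k$ max-plus matrices whose $-\infty$ entries are known. A best path for every finite entry of $A_1\otimes\dots\otimes A_n$ can be identified in at most $4k$ rounds. Each round makes $(n+1)^{O_k(1)}$ comparisons between sums of entries.*

*Proof of Theorem 16.* **Lower bound.** We may assume $1\le L\le\log n$.

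Since $\max(z,0)=zH(z)$, the function $F_h$ has a formula of depth at most $h(\log_2(m+1)+3)$. Applying Theorem 11 to $1-H(F_h)$ gives at most

$$128\,\bigl(8(m+1)\bigr)^{2h}\tag{5}$$

instructions whose product is $\bar1$ exactly when $F_h(z)>0$. Their codes are affine functions of $z$, because only one core entry of a $\mathsf{mul}$ instruction varies. If (5) is at most $n$, we pad with $\mathsf{mul}_I$. The stack then decides whether $F_h(z)>0$.

We simulate the stack by sign queries in $z$, maintaining the following invariant after $\ell$ layers. The answers so far determine which stored values are $-\infty$. They also determine expressions $p(z)/q(z)$ for all other values, with one common denominator that is nonzero at the input. All degrees are at most $D_\ell=(nW)^{2\ell}$.

The first part of the next layer takes one round, since the sign of $p/q$ is that of $pq$. Each of its at most $nW$ outputs has numerator and denominator of degree at most $WD_\ell$. Over a common denominator, the degrees are at most $nW^2D_\ell$.

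A real Forward value is a linear combination of products of at most $n$ weights. Raising the common denominator to the power $n$ gives degrees at most $n^2W^2D_\ell=D_{\ell+1}$.

For the max-plus automata, apply Proposition 18 to all prefixes in parallel, and use one further round for the initial weights. Each finite Forward value is then a constant plus a known sum of weights. This restores the invariant.

One last round reads the final signs. The simulation uses at most $(4k+2)L+1$ rounds, with budget $\delta=(nW)^{O_k(L)}$. As $L\le\log n$, we can choose $m=O_k(\log^2(nW))$ with $2^m>\delta^2$. Take the largest $h$ for which (5) is at most $n$. Proposition 17 gives

$$(4k+2)L+1\ \ge\ h+1\ >\ \frac{\log(n/128)}{2\log(8(m+1))},$$

which implies the stated bound.

**Upper bound.** One real WFSA with $O(n)$ states copies all the codes to the last position. Each later layer multiplies the remaining elements in consecutive groups of $\lceil\log_2n\rceil$.

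A balanced tree for one group makes $O(\log n)$ comparisons, so there are $n^{O(1)}$ possible sequences of outcomes. For each fixed sequence, all intermediate values are quotients of polynomials of degree $2^{O(\log\log n)}$. The layer inspects the numerator and denominator of every compared difference under every sequence. These signs identify the actual sequence, and the layer outputs the corresponding quotients.

This needs polynomial width. After $O(\log n/\log\log n)$ layers one element remains, and a last layer compares it with $\bar1$. ∎

## 6 Related Work

**Rational and linear recurrences.** Merrill et al. (2020) prove that the saturated LSTM is not rational over $\mathbb Q$ and study the effect of stacking. Merrill et al. (2026) place linear RNNs in $\mathsf{PNC}^1$, the class in the second row of Table 1, and show that some architectures are complete for it. Zubić et al. (2026) obtain a depth hierarchy for state-space models with limited memory. Their communication argument does not apply once a layer can store the whole input, as it can in Theorem 16.

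Gonzalez (2026) stresses that a practical scan needs a compact description that is closed under composition. Farsang et al. (2026) use Möbius maps, which have such a description through $2\times2$ matrices. Theorem 12 covers every description whose composition rule is a routine.

**Formulas as products.** The closest results to Theorem 11 are those of Barrington (1989) and Ben-Or and Cleve (1992). Our treatment of sums and products is Ben-Or and Cleve's. Caussinus et al. (1998) develop the corresponding counting classes. Datta et al. (2012) show that the constant-depth oracle hierarchy over $\mathsf{PNC}^1$ collapses to $\mathsf{PNC}^1$, whereas our comparisons may be nested to logarithmic depth. Allender and Mertz (2019) and Allender et al. (2017) study tropical automata. The latter show that unrestricted tropical register updates are $\mathsf P$-complete.

**Stacks and reversibility.** Uncomputation is due to Bennett (1973). Our normal forms extend the pop-then-push normal forms of polycyclic monoids (Nivat and Perrot, 1970). Storing a stack by contraction is familiar from Siegelmann and Sontag (1995). To our knowledge, the monoid with once-tested frames and its constant-time code are new.

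## 7 Conclusion

We characterized rational recurrences over all semirings whose operations use a fixed amount of exact rational arithmetic and comparison. Up to projections of polynomial length, they recognize exactly the shallow languages, and one automaton is complete. In the exact piecewise rational model, replacing its semiring by real and bounded-state max-plus layers of polynomial width costs $\Theta(\log n/\log\log n)$ layers.

The semiring $\mathbb U$ is a theoretical construction. It is noncommutative, its addition is degenerate, and we make no claim about rounding or training. We leave open whether every shallow language lies in nonuniform $\mathsf{PNC}^1$. By Theorem 12, this is now a question about the single language $X_{\mathscr U}$.

## A Proof of Proposition 18

All matrix products in this appendix are max-plus. Write $A(a,b]=A_{a+1}\cdots A_b$. A *path* through this interval is a sequence of states $p_a,\dots,p_b$, with weight $\sum_t A_t(p_{t-1},p_t)$.

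The *permanent* of an $r\times r$ matrix is $\operatorname{per}A=\max_\pi\sum_iA(i,\pi(i))$. The matrix is *nonsingular* if this maximum is finite and attained by a unique permutation $\pi_A$. Otherwise it is *singular*. We use the following known fact (Izhakian and Merlet, 2018, Theorem 1.4):

> If $AB$ is nonsingular, then $A$ and $B$ are nonsingular, $\operatorname{per}(AB)=\operatorname{per}A+\operatorname{per}B$, and $\pi_{AB}=\pi_B\circ\pi_A$.

We treat nonsingular products directly and factor singular ones through smaller matrices. This division follows the work of Shitov (2014) and Izhakian and Merlet (2018) on semigroup identities. The latter prove an analogue of Lemma 20 for powers of one matrix. Maleki et al. (2014) exploit loss of rank in parallel dynamic programming.

Put $\pi_t=\pi_{A_t}$ if $A_t$ is nonsingular, and $\pi_t=\mathrm{id}$ otherwise. A path *jumps* at $t$ if $p_t\ne\pi_t(p_{t-1})$. The $r$ paths without jumps are the *lanes*. At each time they occupy all $r$ states.

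**Lemma 19.** *If the $r\times r$ product $A(a,b]$ is nonsingular, each finite entry has a best path with at most $r-1$ jumps.*

*Proof.* By the quoted fact, the lanes on any subinterval realize the optimal permutation of its product, and their total weight is its permanent. Each lane weighs at most the corresponding entry, so equality holds for each. Every segment of a lane is therefore a best path.

Choose a best path with the fewest jumps. If it left a lane and later returned, we could replace the detour by the lane, losing no weight and removing jumps. So it never returns to a lane, and it has at most $r-1$ jumps. ∎

**Lemma 20.** *Let $r\ge2$ and $c=r^5\,r!$, and let $C_1,\dots,C_c$ be singular $r\times r$ matrices. There are a time $0<j<c$ and a state $v$ such that every finite entry of $C_1\cdots C_c$ has a best path avoiding $v$ at time $j$.*

*Proof.* Suppose not. Choose the lexicographically least best path for each finite entry. These paths visit every state at every time $0<j<c$.

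Two chosen paths that meet at two times agree between those times. Otherwise their segments would have equal weight, and exchanging them would make one path lexicographically smaller. So the times at which two chosen paths meet form an interval.

Call step $j$ *irregular* if $j\in\{1,c\}$, or if two chosen paths meet at exactly one of the times $j-1,j$. There are at most $2+2\binom{r^2}{2}<r^4$ irregular steps. Hence some run of $r\cdot r!$ consecutive steps has none.

At each step of this run, the chosen paths induce a bijection of the states. Relabel the states at each time so that all these bijections are the identity. The chosen paths are now constant on the run, and the diagonal entries there are finite.

Each $C_j$ in the run is singular, so it has an optimal permutation other than the identity. Choose a nontrivial cycle $\zeta_j$ of that permutation. Then

$$\sum_{v\in\operatorname{supp}\zeta_j}C_j(v,\zeta_j(v))\ \ge\sum_{v\in\operatorname{supp}\zeta_j}C_j(v,v),\tag{6}$$

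since otherwise fixing these states would improve the permutation.

There are fewer than $r!$ possible cycles. So some cycle $\zeta$, of length $\ell\le r$, is chosen at $\ell$ steps $j_1<\dots<j_\ell$. For each $v$ in its support, consider the path through the run that starts at $v$, follows $\zeta$ at these steps, and otherwise stays put. It ends at $v$.

Together these $\ell$ paths occupy the support of $\zeta$ at all times. By (6), their total weight is at least that of the constant paths on the support. For some $v$, the new path therefore weighs at least as much as the constant path at $v$.

Substitute it into every chosen path that stays at $v$ on the run. All chosen paths remain best paths, and none now visits $v$ at time $j_1$. This is a contradiction. ∎

*Proof of Proposition 18.* We use induction on the matrix size $r$. For $r=1$ there is only one path. For $r\ge2$ we add four rounds to the algorithm for size $r-1$.

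*First round.* Compare the weights of all permutations in each $A_t$. This determines every $\pi_t$.

*Second round.* For each interval, list the paths of finite weight with at most $r$ jumps. There are $(n+1)^{O_r(1)}$ of them. Compare all their weights, and all sums of $r$ of their weights. Let $J(a,b]$ be the matrix of best weights among these paths. We learn a path for each finite entry of $J(a,b]$, and whether $J(a,b]$ is singular.

By Lemma 19, $A(a,b]=J(a,b]$ whenever $b=a+1$ or $A(a,b-1]$ is nonsingular. Starting from $a$, the two matrices thus agree up to and including the first $b$ at which either is singular. Without further queries, we can greedily split the input into segments with singular products, followed by at most one nonsingular segment. We know best paths across each segment.

*Third round.* Let $c$ be as in Lemma 20. For every run of at most $2c$ consecutive segments, compare the weights of all concatenations of the known paths. If there are fewer than $c$ singular segments, this finishes the algorithm.

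Otherwise group the singular segments into $s$ full blocks of $c$ segments, followed by a remainder. In each block, the comparisons identify a boundary and a state as in Lemma 20. Deleting that state at that boundary leaves the product of the block unchanged. The product of block $i$ therefore factors as $P_iQ_i$, with $P_i$ of size $r\times(r-1)$ and $Q_i$ of size $(r-1)\times r$. If $E$ is the product of the remainder, then

$$A(0,n]=P_1\,(Q_1P_2)\cdots(Q_{s-1}P_s)\,(Q_sE).$$

Each displayed factor spans at most $2c$ segments. So each of its finite entries is the weight of a path that we already know.

*Recursion and last round.* The middle factors have size $(r-1)\times(r-1)$. Apply the induction hypothesis to their product. Its comparisons are again between sums of original entries. One last round combines the result with $P_1$ and $Q_sE$.

The total is at most $4r$ rounds, each with $(n+1)^{O_r(1)}$ comparisons. ∎
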